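# The adaptivity gap of the robust compliance in topology optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear elastic structures of volume fraction at most $\theta$ in a fixed, partly clamped Lipschitz domain, completed by a weak phase of stiffness $0<\varepsilon\le\theta$. The load ranges over a compact ellipsoid of dimension $n\le\infty$. We compare the optimal robust compliance with the worst compliance obtained when the shape may be chosen after the load is known. Up to a constant depending only on the domain, its clamped part and the material, their ratio is at most $\min\{n,\log\log(e^e/\theta)\}$. In the plane, it is bounded when the perturbations act on a fixed smooth part of the boundary away from the clamped part. In dimension three or more, we construct body forces for which it is of order $n$ as soon as $\log\log\log(1/\theta)\ge Cn\log n$. Corresponding estimates are given for the stability radius and for Gaussian loads.

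*Mathematics Subject Classification.* 49Q10, 74P05, 74P15, 90C47, 47B10.

*Key words and phrases.* Robust compliance, stability radius, adaptivity gap, Lipschitz truncation, Grothendieck's theorem.

## Introduction

The compliance $\mathcal C(\Omega,f)$ measures how much an elastic structure $\Omega$ yields under a load $f$. Suppose that the load is only known to be of the form $\bar f+B\xi$, with $\xi$ in a ball of a Hilbert space. One then minimizes the robust compliance
$$J_{WC}(\Omega)=\sup_{\|\xi\|\le r}\mathcal C(\Omega,\bar f+B\xi),$$
see [4] for trusses and [10, 12] for shapes. Amstutz and Ciligot-Travain [3] also proposed to maximize the stability radius, that is, the largest $r$ for which $J_{WC}(\Omega)$ stays below a given threshold. For a fixed shape, they showed that the underlying problems in $\xi$ have no duality gap, and they derived a method for improving that shape.

This leaves the question of how robust the best shape can be. There is an obvious limit, since no shape can outperform a designer who is told the load in advance:
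$$\inf_\Omega J_{WC}(\Omega)\ \ge\ J_*:=\sup_{\|\xi\|\le r}\ \inf_\Omega\ \mathcal C(\Omega,\bar f+B\xi).$$
In robust optimization, such a ratio is called an adaptivity gap [5]. With $n$ uncertain parameters, sharing the material between $n$ structures bounds it by a multiple of $n$. With a volume fraction $\theta$, spreading the material uniformly bounds it by a multiple of $1/\theta$. For general convex sets of loads nothing better is true (Remark 4.6).

Ellipsoids behave very differently. We work in the model with a weak phase of [3, Section 5], assuming that the weak stiffness does not exceed $\theta$. The constants below depend on the geometry and on Hooke's tensor, but not on the loads, the volume or the weak stiffness.

- The gap is at most $C\log\log(e^e/\theta)$, whatever the number of parameters and wherever the loads act (Theorem 3.5). Thus one structure is nearly as good as the whole family of structures tailored to each load. The same bound holds for the expected compliance under Gaussian loads (Theorem 3.3).
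- In the plane, the gap is bounded by a constant if the perturbations act on a fixed $C^2$ part of the boundary away from the clamped part (Theorem 3.5).
- In dimension $d\ge3$, with body forces, the gap is unbounded, and the factor $n$ cannot be improved when $\theta$ is small enough (Theorem 4.4).

In particular, for $d\geq 3$ and small $\theta$, the largest possible gap lies between
$$c\,\frac{\log\log\log(1/\theta)}{\log\log\log\log(1/\theta)}\qquad\text{and}\qquad C\log\log(1/\theta).$$
Its exact order is not determined here. For the stability radius, the loss is at most of the order of the square root of the upper bounds, if a fixed fraction of extra volume is allowed and the threshold exceeds the optimal nominal compliance by a fixed factor (Theorem 3.6). We know of no earlier estimate of this gap for elastic shapes beyond the two elementary ones above.

The results have a functional analytic interpretation. For vanishing volume, single load design is dual to a problem on displacements with bounded strain [6]. A robust design then plays the role of a Pietsch measure for $B^*$, and a bounded gap is an analogue of the little Grothendieck theorem [21]. Our upper bound follows the truncation and absorption scheme of the proofs of that theorem for the disc algebra [8, 17]. Here the scheme is fed with Lipschitz truncation [1] and the Fefferman–Stein inequality [14].

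The lower bound starts from a discrete form of the linear lifting of Godefroy and Kalton [15], see also [16]. It uses iterated laminates, in the spirit of [11], and the separation of frequencies of [7]. Its main new ingredient is a periodic cell in which two families of almost parallel fibres realize an arbitrary graph, and from which the cost of the fibres can be removed.

Section 1 fixes the model, and Section 2 compares shapes with densities. The upper bounds are proved in Section 3 and the lower bound in Section 4. Two lemmas on displacement fields are proved in the appendix.

## 1. General setting

The hold-all domain $D\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz open set, normalized by $|D|=1$. It is clamped on a nonempty closed set $\Gamma_D\subset\partial D$ whose surface measure satisfies
$$\operatorname{meas}\{y\in\Gamma_D:|y-x|<s\}\ge c\,s^{d-1}\qquad\forall x\in\Gamma_D,\ 0<s\le1. \tag{1.1}$$
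A union of faces of a polyhedron is an example. We set $\mathcal V=\{u\in H^1(D)^d: u=0\text{ on }\Gamma_D\}$, with the norm $\|e(u)\|_{L^2}$, where $e(u)$ is the symmetric gradient. Matrices carry the Frobenius norm, $a\odot b$ is the symmetrized tensor product, and $(\mathbf e_i)$ is the canonical basis of $\mathbb R^d$.

Throughout, $0<\varepsilon\le\theta\le1$. The admissible set $\mathscr E_\theta$ consists of the open sets $\Omega\subset D$ with $|\Omega|\le\theta$. Let $a_\Omega$ be equal to $1$ in $\Omega$ and to $\varepsilon$ elsewhere, and let $H$ be a constant positive definite Hooke tensor. For $f\in\mathcal V'$ we define
$$\mathcal C(\Omega,f)=\max_{u\in\mathcal V}\Big\{\langle f,u\rangle-\frac12\int_Da_\Omega\,He(u):e(u)\Big\},\qquad \mathcal C_*(f)=\inf_{\Omega\in\mathscr E_\theta}\mathcal C(\Omega,f).$$

We are given a nominal load $\bar f\in\mathcal V'$, a separable Hilbert space $\mathcal H$ of dimension $n\le\infty$, and a nonzero compact linear operator $B:\mathcal H\to\mathcal V'$. Each of the two criteria of [3] has an adaptive counterpart.

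1. **Worst case compliance.** For $r>0$,
$$J_{WC}(\Omega)=\sup_{\|\xi\|\le r}\mathcal C(\Omega,\bar f+B\xi),\qquad J_*=\sup_{\|\xi\|\le r}\mathcal C_*(\bar f+B\xi).$$
2. **Stability radius.** For a threshold $\alpha>\mathcal C_*(\bar f)$, the radius $r(\Omega)$ is the supremum of the $r$ such that $J_{WC}(\Omega)\le\alpha$. It is denoted by $\sqrt{2J_{SR}(\Omega)}$ in [3]. Likewise $r_*$ is the supremum of the $r$ such that $J_*\le\alpha$.

Every $\Omega\in\mathscr E_\theta$ satisfies $J_{WC}(\Omega)\ge J_*$ and $r(\Omega)\le r_*$. The following assumption is in force only where it is mentioned.

**Assumption 1.1.** We have $d=2$, and there is a compact set $\Gamma_N\subset\partial D\setminus\Gamma_D$, near which $\partial D$ is of class $C^2$, such that $B^*u=0$ whenever the trace of $u$ vanishes near $\Gamma_N$.

The letters $C,c$ denote positive constants depending only on $D$, $\Gamma_D$ and $H$, and also on $\Gamma_N$ when Assumption 1.1 is used. We set
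$$L(\theta)=\log\log(e^e/\theta),\qquad \Lambda=\begin{cases}1&\text{under Assumption 1.1},\\ \min\{n,L(\theta)\}&\text{in general.}\end{cases}$$

## 2. Reduction to densities

### 2.1. Notation

A symmetric matrix field $\sigma\in L^2$ *equilibrates* $f$ if $\int_D\sigma:e(u)=\langle f,u\rangle$ for all $u\in\mathcal V$. The set
$$\mathcal R=\Big\{\rho\in L^\infty(D):\ \frac\theta2\le\rho\le1,\ \int_D\rho\le\theta\Big\}$$
is convex and weak-$*$ compact. For $\rho\in\mathcal R$ we put
$$q(\rho,f)=\max_{u\in\mathcal V}\Big\{2\langle f,u\rangle-\int_D\rho|e(u)|^2\Big\}=\min\Big\{\int_D\frac{|\sigma|^2}\rho:\ \sigma\text{ equilibrates }f\Big\},$$
and $q_*(f)=\min_{\mathcal R}q(\cdot,f)$. The function $q$ is jointly convex, weak-$*$ lower semicontinuous in $\rho$, and quadratic in $f$. Therefore
$$q\Big(\frac1k\sum_{i=1}^k\rho_i,\sum_{i=1}^kf_i\Big)\le k\sum_{i=1}^kq(\rho_i,f_i). \tag{2.1}$$
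Moreover $q_*$ is convex, even and continuous, so that
$$\max\{q_*(\bar f),q_*(f)\}\le\tfrac12\big(q_*(\bar f+f)+q_*(\bar f-f)\big). \tag{2.2}$$
Finally, the Cauchy–Schwarz inequality gives
$$\langle f,u\rangle^2\le q(\rho,f)\int_D\rho|e(u)|^2,\qquad \langle f,u\rangle^2\le q_*(f)\min\big\{\|e(u)\|_{L^2}^2,\ \theta\|e(u)\|_{L^\infty}^2\big\}. \tag{2.3}$$

### 2.2. Shapes and densities

The next lemma is a rough form of standard facts on laminates [2]. We prove it in order to keep track of the constants.

**Lemma 2.1.** *Let $\rho\in\mathcal R$, $\delta\in(0,1]$, $\eta>0$, and let $\mathcal K\subset\mathcal V'$ be compact. There exists $\Omega\in\mathscr E_{\delta\theta}$ such that*
$$\mathcal C(\Omega,f)\le C\delta^{-1}q(\rho,f)+\eta\qquad\forall f\in\mathcal K.$$
*Moreover $c\,q_*\le\mathcal C_*\le C\,q_*$.*

*Proof.* For fixed $\varepsilon$ and $\theta$, all the quadratic forms involved are uniformly bounded on $\mathcal V'$. Hence the upper limits obtained below for each $f$ hold uniformly on $\mathcal K$.

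Average $\rho$ over the cells cut out of $D$ by a fine dyadic grid. The averages belong to $\mathcal R$ and converge to $\rho$ almost everywhere. By dominated convergence in $\int|\sigma|^2/\rho$, we may assume that $\rho$ is constant on each cell.

Choose unit vectors $t_1,\dots,t_m$ such that the $t_l\otimes t_l$ form a basis of the symmetric matrices, and unit vectors $\nu_l\perp t_l$. Let $\Omega_{k,l}$ be the set of points $x$ of the open cells for which the fractional part of $k\nu_l\cdot x$ lies in $(0,\delta\rho(x)/2m)$. Then $\Omega_k=\bigcup_l\Omega_{k,l}$ belongs to $\mathscr E_{\delta\theta}$ for large $k$, and
$$\phi_{k,l}:=\frac{2m}{\delta\rho}\mathbf 1_{\Omega_{k,l}}\overset{*}{\rightharpoonup}1.$$
Let $\sigma=\sum\sigma_l\,t_l\otimes t_l$ be optimal for $q(\rho,f)$. The field $\sigma^k=\sum\phi_{k,l}\sigma_l\,t_l\otimes t_l$ vanishes outside $\Omega_k$, and $\limsup\int|\sigma^k|^2\le C\delta^{-1}q(\rho,f)$.

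The load $f^k$ equilibrated by $\sigma^k$ tends to $f$ in $\mathcal V'$. Indeed, if $\sigma_l$ is smooth and compactly supported in the open cells, then
$$\int_D(\phi_{k,l}-1)\,\sigma_l\,e(u)t_l\cdot t_l=-\int_D(\phi_{k,l}-1)(t_l\cdot\nabla\sigma_l)\,u\cdot t_l,$$
and Rellich's theorem applies. The general case follows by density, since the $\phi_{k,l}$ are bounded uniformly in $k$. The complementary energy principle now yields
$$\mathcal C(\Omega_k,f)^{1/2}\le C\|\sigma^k\|_{L^2}+C\varepsilon^{-1/2}\|f-f^k\|_{\mathcal V'}.$$
This proves the first assertion, and hence $\mathcal C_*\le Cq_*$.

Conversely, let $\Omega\in\mathscr E_\theta$. As $\varepsilon\le\theta$, the density $\rho=\theta/2+a_\Omega/4$ belongs to $\mathcal R$, and $q(\rho,f)\le C\,\mathcal C(\Omega,f)$. $\square$

### 2.3. Dual formulation

We use the following minimax theorem [13]. If a real function is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set, then $\min\sup=\sup\min$.

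For $\mathbf u=(u_i)\in\mathcal V^k$ we write $|e(\mathbf u)|^2=\sum_i|e(u_i)|^2$. Given loads $f_1,\dots,f_k$, define $K\ge0$ by
$$K^2=\min_{\rho\in\mathcal R}\sum_iq(\rho,f_i).$$
The minimax theorem gives $K^2=\sup_{\mathbf u}\{2\sum\langle f_i,u_i\rangle-\max_{\mathcal R}\int\rho|e(\mathbf u)|^2\}$. By homogeneity,
$$K\sqrt\theta=\sup\Big\{\sum_i\langle f_i,u_i\rangle:\ \int_D\rho|e(\mathbf u)|^2\le\theta\quad\forall\rho\in\mathcal R\Big\}. \tag{2.4}$$

## 3. Upper bounds for the robust criteria

### 3.1. Notation and preliminaries

Functions on $D$ are extended by zero, and $M$ is the uncentred Hardy–Littlewood maximal operator. For $\rho\in\mathcal R$ we have $M\rho\le1$ and $|\{M\rho>s\}|\le C\theta/s$. Integrating in $s$ gives
$$\int_DM\rho\le C\theta\log(e/\theta). \tag{3.1}$$
The following lemma is proved in the appendix.

**Lemma 3.1.** *Let $\mathbf u\in\mathcal V^k$ and $\lambda>0$. There exists $\mathbf v\in\mathcal V^k$ such that $|e(\mathbf v)|\le C\lambda$ and, for every nonnegative $\rho\in L^\infty(D)$,*
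$$\int_D\rho\,|e(\mathbf u-\mathbf v)|^2\le C\int_{\{|e(\mathbf u)|>\lambda\}}|e(\mathbf u)|^2\,M\rho .$$
*The constants do not depend on $k$.*

### 3.2. Gaussian loads

Let $\gamma_1,\dots,\gamma_k$ be independent standard Gaussian variables. We write $f_\gamma=\sum\gamma_if_i$ and $u_\gamma=\sum\gamma_iu_i$, so that $\sum\langle f_i,u_i\rangle=\mathbb E\langle f_\gamma,u_\gamma\rangle$. We set
$$m=\big(\mathbb E\,q_*(f_\gamma)\big)^{1/2},\qquad K_\infty=\sup\Big\{\sum_i\langle f_i,u_i\rangle:\ |e(\mathbf u)|\le1\text{ a.e.}\Big\}.$$

**Proposition 3.2.** *We have*
$$K\le C\big(m+\theta^{-1/2}K_\infty\big), \tag{3.2}$$
$$K^2\le C\,L(\theta)\,m^2. \tag{3.3}$$

*Proof. Step 1.* Let $\mathbf u$ be admissible in (2.4). Taking $\rho=(\theta+\mathbf 1_F)/2$, we see that $\int_F|e(\mathbf u)|^2\le2\theta$ whenever $|F|\le\theta$. Hence the set $\{|e(\mathbf u)|>2\}$ has measure at most $\theta$, and the integral of $|e(\mathbf u)|^2$ over it is at most $2\theta$.

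Lemma 3.1, with $\lambda=2$ and the weight $1$, gives $\mathbf u=\mathbf v+\mathbf w$ with $|e(\mathbf v)|\le C$ and $\int|e(\mathbf w)|^2\le C\theta$. By (2.3),
$$\sum_i\langle f_i,u_i\rangle\le CK_\infty+\mathbb E\big[q_*(f_\gamma)^{1/2}\|e(w_\gamma)\|_{L^2}\big]\le CK_\infty+Cm\sqrt\theta.$$
This proves (3.2).

*Step 2.* Let $\rho$ attain the minimum defining $K$, so that $\mathbb E\,q(\rho,f_\gamma)=K^2$. Let $|e(\mathbf u)|\le1$ and $\lambda>0$. For each value of $\gamma$, apply Lemma 3.1 to the single field $u_\gamma$. Use the second inequality of (2.3) for the truncated field and the first one for the remainder. We obtain
$$\langle f_\gamma,u_\gamma\rangle\le C\lambda\sqrt\theta\,q_*(f_\gamma)^{1/2}+C\,q(\rho,f_\gamma)^{1/2}\Big(\int_{\{|e(u_\gamma)|>\lambda\}}|e(u_\gamma)|^2M\rho\Big)^{1/2}.$$
Both sides are measurable in $\gamma$.

For almost every $x$, the matrix $Z=e(u_\gamma)(x)$ is a centred Gaussian vector with $\mathbb E|Z|^2\le1$. Thus $\mathbb E\exp(|Z|^2/4)\le\sqrt2$, and $\mathbb E[|Z|^2\mathbf 1_{|Z|>\lambda}]\le Ce^{-\lambda^2/8}$. Taking expectations and using (3.1), we find
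$$\theta^{-1/2}K_\infty\le C\lambda m+CKe^{-\lambda^2/16}\sqrt{\log(e/\theta)}.$$

*Step 3.* Insert this in (3.2), and take for $\lambda^2$ a large constant times $L(\theta)$. The coefficient of $K$ on the right is then at most $1/2$. Since $K$ is finite, (3.3) follows. $\square$

**Theorem 3.3.** *For all $k$ and all $\bar f,f_1,\dots,f_k\in\mathcal V'$,*
$$\inf_{\Omega\in\mathscr E_\theta}\mathbb E\,\mathcal C(\Omega,\bar f+f_\gamma)\le C\,L(\theta)\ \mathbb E\,\mathcal C_*(\bar f+f_\gamma).$$

*Proof.* The expectation on the left equals $\mathcal C(\Omega,\bar f)+\sum\mathcal C(\Omega,f_i)$. Apply Lemma 2.1 to the mean of the optimal densities for $q_*(\bar f)$ and for $K$. By (2.1), the infimum is at most $C(q_*(\bar f)+K^2)$. By (2.2) and the symmetry of $\gamma$, both $q_*(\bar f)$ and $m^2$ are at most $\mathbb E\,q_*(\bar f+f_\gamma)$. We conclude with (3.3) and Lemma 2.1. $\square$

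### 3.3. Robust compliance in the worst case sense

Let $\mathcal X=\{u\in\mathcal V:e(u)\in L^\infty\}$, with the norm $\|e(u)\|_{L^\infty}$. The planar case rests on a second lemma from the appendix.

**Lemma 3.4.** *Let $d=2$ and let $\Gamma_N$ be as in Assumption 1.1. There exist a $\sigma$-finite measure $\mathfrak m$ and bounded linear operators $T_1:\mathcal X\to L^\infty(\mathfrak m)$ and $T_2:L^\infty(\mathfrak m)\to\mathcal X$ such that $T_2T_1u$ and $u$ have the same trace near $\Gamma_N$, for all $u\in\mathcal X$.*

**Theorem 3.5.** *For all $\bar f$, $B$ and $r$,*
$$J_*\le\inf_{\Omega\in\mathscr E_\theta}J_{WC}(\Omega)\le C\min\{n,L(\theta)\}\,J_*.$$
*Under Assumption 1.1, the right hand side can be replaced by $CJ_*$.*

*Proof.* Set $\beta^2=\sup_{\|\xi\|\le1}q_*(B\xi)$. By (2.2) and Lemma 2.1,
$$q_*(\bar f)+r^2\beta^2\le CJ_*. \tag{3.4}$$
In view of (2.1) and Lemma 2.1, it suffices to prove that
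$$\min_{\rho\in\mathcal R}\ \sup_{\|\xi\|\le1}q(\rho,B\xi)\le C\Lambda\beta^2. \tag{3.5}$$
If $n<\infty$, expanding $\xi$ in an orthonormal basis and using (2.1) gives the bound $n\beta^2$.

In general, the supremum in (3.5) equals that of $\sum q(\rho,B\xi_i)$ over finite families with $\sum\|\xi_i\|^2\le1$. This sum is a linear function of $\sum\xi_i\otimes\xi_i$, which ranges over a convex set. By the minimax theorem, we only have to bound $K^2$ for $f_i=B\xi_i$. For these loads $m^2\le\beta^2\,\mathbb E\|\sum\gamma_i\xi_i\|^2\le\beta^2$, so (3.3) gives $K^2\le CL(\theta)\beta^2$.

Suppose now that Assumption 1.1 holds. The little Grothendieck theorem [21, Section 5] states that every bounded linear $T:L^\infty(\mathfrak m)\to\mathcal H$ satisfies
$$\sum_i\|Tg_i\|^2\le\frac\pi2\|T\|^2\sup_{\sum a_i^2\le1}\Big\|\sum_ia_ig_i\Big\|_{L^\infty}^2.$$
By (2.3), the norm of $B^*:\mathcal X\to\mathcal H$ is at most $\beta\sqrt\theta$. Moreover $B^*=B^*T_2T_1$ on $\mathcal X$. If $|e(\mathbf u)|\le1$, the choice $T=B^*T_2$, $g_i=T_1u_i$ yields $\sum\|B^*u_i\|^2\le C\beta^2\theta$. Hence $K_\infty\le C\beta\sqrt\theta$, and (3.2) gives $K\le C\beta$. $\square$

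### 3.4. Stability radius

**Theorem 3.6.** *Let $\alpha>\mathcal C_*(\bar f)$ and $\delta\in(0,1]$. There exists an open set $\Omega\subset D$ with $|\Omega|\le(1+\delta)\theta$ and*
$$r(\Omega)\ge c\,\sqrt{\frac\delta\Lambda}\,\Big(1-\sqrt{\mathcal C_*(\bar f)/\alpha}\Big)\,r_*.$$

*Proof.* Letting $r\uparrow r_*$ in (3.4) gives $\beta^2\le C\alpha/r_*^2$. By (3.5) and Lemma 2.1, there is $\Omega_1\in\mathscr E_{\delta\theta}$ with
$$\mathcal C(\Omega_1,B\xi)\le C\Lambda\,\delta^{-1}\alpha\,\|\xi\|^2/r_*^2\qquad\forall\xi\in\mathcal H.$$
Choose $\Omega_0\in\mathscr E_\theta$ with $2\,\mathcal C(\Omega_0,\bar f)^{1/2}\le\alpha^{1/2}+\mathcal C_*(\bar f)^{1/2}$, and set $\Omega=\Omega_0\cup\Omega_1$. The norm $\mathcal C(\Omega,\cdot)^{1/2}$ decreases when $\Omega$ grows. Thus
$$\mathcal C(\Omega,\bar f+B\xi)^{1/2}\le\mathcal C(\Omega_0,\bar f)^{1/2}+\mathcal C(\Omega_1,B\xi)^{1/2},$$
which is at most $\alpha^{1/2}$ on the announced ball. $\square$

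## 4. Lower bound in dimension three and higher

We look for $n$ loads with two properties. Each of their unit combinations should be equilibrated by a stress of bounded $L^1$ norm, which makes it cheap to carry on its own. They should also do a total work of order $n$ on displacements satisfying $|e(\mathbf u)|\le C$, which makes them expensive to carry together. We take $d=3$ until Section 4.5, and $n\ge2$.

### 4.1. Notation and preliminaries

Let $\mathbb T=\mathbb R/\mathbb Z$ and $Y_k=(\mathbb T^3)^k$, with Haar probability measure. Its $k$ variables represent successively finer scales. For a nonzero frequency $\kappa=(\kappa_1,\dots,\kappa_k)\in(\mathbb Z^3)^k$, let $\kappa^*$ be the last nonzero $\kappa_j$. A bounded symmetric matrix field $F$ on $Y_k$ with zero mean is called

- *compatible* if $\hat F(\kappa)\in\{a\odot\kappa^*:a\in\mathbb C^3\}$ for all $\kappa\ne0$,
- *self-equilibrated* if $\hat F(\kappa)\kappa^*=0$ for all $\kappa\neq0$.

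For $k=1$ these are the periodic strains and the divergence-free stresses of zero mean. A function is *$t$-invariant* if it is unchanged when any one of its $k$ variables is translated along $t\in\mathbb R^3$. Two rules follow at once from the definitions.

**(R1)** Both classes are stable under appending unused finer variables, and under multiplication by a bounded scalar function of new coarser variables.

**(R2)** If a bounded scalar function $g$ is $t$-invariant and has zero mean, then $g\,t\otimes t$ is self-equilibrated.

Let $(\delta_i)$ be the canonical basis of $\mathbb R^n$, and
$$\mathcal G=\{z/\sqrt n:\ z\in\mathbb Z^n,\ |z|\le2\sqrt n\}.$$
The convex hull of $\mathcal G$ contains the unit ball, since a unit lattice cube has diameter $\sqrt n$. A *configuration* consists of bounded symmetric matrix fields $E_i$, $S_i$ ($1\le i\le n$) and $\sigma_g$ ($g\in\mathcal G$) on some $Y_k$ such that
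$$E_i\text{ is compatible},\qquad\sigma_g-\sum_ig_iS_i\text{ is self-equilibrated},\qquad\int S_i:E_j=\delta_{ij}. \tag{4.1}$$
We write $|E|^2=\sum|E_i|^2$. Our aim is a configuration with $|E|\le C$ and $\|\sigma_g\|_{L^1}\le C$.

### 4.2. Flows on a graph

Let $V=\mathbb Z^n\cap[-3n^2,3n^2]^n$. An *edge* is an ordered pair $a=[a^-,a^+]$ of distinct points of $V$, and a *flow* $F$ is a real linear combination of edges. It is a *cycle* if the incoming and outgoing coefficients have the same sum at each vertex. We set
$$\operatorname{cost}F=\sum_a|F(a)|\,|a^+-a^-|,\qquad\operatorname{disp}F=\sum_aF(a)(a^+-a^-).$$

**Lemma 4.1.** *There exist flows $F_i$ with $\operatorname{cost}F_i=1$ and $\operatorname{disp}F_i=\delta_i$, and cycles $Z_g$, such that $\operatorname{cost}(\sum g_iF_i+Z_g)\le10$ for all $g\in\mathcal G$.*

*Proof.* Let $F_i$ be the average of $[v,v+\delta_i]$ over $v\in\Pi=\{1,\dots,n^2\}^n$. Translating $F_i$ by a lattice vector of $\ell^1$ norm at most $2n$ changes it by a flow of cost at most $4/n$.

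Take $Z_0=0$, and let $g=z/\sqrt n\neq0$. Join $0$ to $z$ by a lattice path with $\|z\|_1\le2n$ steps, counting a backward step as a forward edge with coefficient $-1$. Let $F'$ be the average of its translates by $v\in\Pi$. Then $\operatorname{cost}(F'-\sum z_iF_i)\le8$.

Let $F''$ be the average of the edges $[v,v+z]$. The flow $Z_g=(F''-F')/\sqrt n$ is a cycle, and the required cost is at most $(|z|+8)/\sqrt n\le10$. $\square$

### 4.3. A cell with two families of fibres

We place the edges of the graph in a stack of horizontal layers, where a flow becomes a shear stress. A given vertex then appears in many distant layers, which must exchange forces. Two families of horizontal fibres, meeting at a small angle $\eta$, act as a lever and reduce the forces crossing the stack by the factor $\eta$.

**Lemma 4.2.** *There exist an integer $Q\le\exp(Cn\log n)$, a rational vector $t=(1,\eta,0)$ with $0<\eta\le1$, a $t$-invariant set $G\subset Y_1$ with $|G|\ge1/Q$, and a configuration on $Y_1$ such that:*

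1. *$|E|\le C$, $E_i\mathbf e_1\cdot\mathbf e_1=0$ everywhere, and $E_it\cdot t=0$ on $G$;*
2. *$\sigma_g=P_g+w_g\,t\otimes t+\tilde w_g\,\mathbf e_1\otimes\mathbf e_1$, with $\|P_g\|_{L^1}\le C$;*
3. *$w_g$ and $\tilde w_g$ have zero mean, $w_g=0$ outside $G$, and $|P_g|,|w_g|,|\tilde w_g|\le Q$.*

*Proof. Step 1: the stack.* Consider a closed curve in $\mathbb R^n$ which treats all the edges in turn. It rests for a unit time at $a^-$, moves straight to $a^+$ at unit speed, rests there for a unit time, and moves at unit speed to the origin of the next edge. Its period $\ell$ satisfies $\#V\le\ell\le\exp(Cn\log n)$.

Divide time and space by $\ell$. We obtain a $1$-Lipschitz map $A:\mathbb T\to\mathbb R^n$ with $|A|\le1$. Let $I_v\subset\mathbb T$ be the union of the rest intervals at $v$, so that $A=v/\ell$ on $I_v$.

Let $\psi_a$ be the function on $\mathbb T$ which equals $1$ during the move along $a$, decreases linearly to $0$ across the two adjacent rests, and vanishes elsewhere. For a flow $F$, put $p_F=\ell\sum F(a)\psi_a$. Since edges have length at least one,
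$$\int_{\mathbb T}|p_F|\le2\operatorname{cost}F,\qquad\int_{\mathbb T}p_FA'=\operatorname{disp}F. \tag{4.2}$$
The derivative $p_F'$ vanishes outside $\bigcup I_v$. If $F$ is a cycle, then $\int_{I_v}p_F'=0$ for every $v$.

*Step 2: the strains.* Let $1/\eta=\lceil\ell^6\rceil$ and
$$s_1=\eta(x_2-\eta x_1),\qquad s_2=\eta x_2,\qquad s_3=x_3.$$
We work on $\mathbb R^3/\eta^{-2}\mathbb Z^3$, which a dilation identifies with $Y_1$. On it, $s_1,s_2,s_3$ are independent and uniformly distributed in $\mathbb T$. With $\partial_t=\partial_1+\eta\partial_2$, we have $\partial_ts_1=\partial_ts_3=0$ and $\partial_ts_2=\eta^2$.

Let $\chi(s)=\sqrt2\cos2\pi s$, and let $E_i$ be the strain of the displacement
$$\chi(s_2)\big(A_i(s_3),\ -\eta^{-1}A_i(s_1),\ 0\big).$$
Up to symmetry, its only nonzero entries are given by
$$2(E_i)_{13}=\chi A_i'(s_3),\quad2(E_i)_{12}=\eta\chi'A_i(s_3)+\eta\chi A_i'(s_1),\quad(E_i)_{22}=-\chi'A_i(s_1)-\chi A_i'(s_1),$$
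where $\chi,\chi'$ are evaluated at $s_2$. In particular
$$E_it\cdot t=\eta^2\chi'(s_2)\big(A_i(s_3)-A_i(s_1)\big).$$
Property 1 thus holds with $G=\bigcup_v\{s_1\in I_v,\ s_3\in I_v\}$, and $|G|\ge\ell^{-2}$.

For a flow $F$, set $\Sigma_F=2\chi(s_2)p_F(s_3)\,\mathbf e_1\odot\mathbf e_3$, and let $S_i=\Sigma_{F_i}$. By (4.2), $\int S_i:E_j=\delta_{ij}$ and $\|\Sigma_F\|_{L^1}\le C\operatorname{cost}F$.

*Step 3: the stresses.* Fix $g$ and write $p=p_{Z_g}$. Since $Z_g$ is a cycle, there are periodic functions $p_v,\pi_v$ of zero mean with $p_v'=\mathbf 1_{I_v}p'$ and $\pi_v'=p_v$. Choose smooth functions $\phi_v$ supported in $I_v$, with mean one and $C^1$ norm at most $C\ell^2$. Let $\Phi_v$ and $X$ be the zero mean primitives of $\phi_v-1$ and $\chi$.

In what follows, $\phi_v,\Phi_v$ are evaluated at $s_1$, the functions $\chi,X$ at $s_2$, and $p,p_v,\pi_v$ at $s_3$. Define
$$w_g=-\eta^{-2}X\sum_v\phi_vp_v',\qquad\tilde w_g=-\eta^{-2}\chi\sum_v\Phi_vp_v'.$$
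Let $R$ be the symmetric field whose only nonzero entries are
$$R_{23}=R_{32}=\eta\chi\sum_v\phi_vp_v,\qquad R_{33}=-\eta^2\sum_v(\chi'\phi_v+\chi\phi_v')\pi_v.$$
The three components of the divergence of $\Sigma_{Z_g}+R+w_g\,t\otimes t+\tilde w_g\,\mathbf e_1\otimes\mathbf e_1$ are
$$\begin{aligned}
\chi p'+\partial_tw_g+\partial_1\tilde w_g&=\chi\Big(p'-\sum\phi_vp_v'+\sum(\phi_v-1)p_v'\Big)=0,\\
\eta\,\partial_tw_g+\partial_3R_{23}&=0,\\
\partial_2R_{23}+\partial_3R_{33}&=0.
\end{aligned}$$
Each term of this field has zero mean in $s_2$, so the field is self-equilibrated. Hence (4.1) holds with
$$P_g=\Sigma_{\sum g_iF_i+Z_g}+R.$$

Finally $\operatorname{cost}Z_g\le10+2\sqrt n\le C\ell$, so $|p'|\le C\ell^3$ and $|R|\le C\eta\ell^6\le C$. Lemma 4.1 then gives $\|P_g\|_{L^1}\le C$. All the fields are bounded by a constant times a fixed power of $\ell$, which provides $Q$. $\square$

### 4.4. Removing the cost of a family of fibres

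The stresses $w_g$ and $\tilde w_g$ are large, but the fibres carrying them are not stretched by the $E_i$. We can therefore insert finer copies of the whole configuration inside these fibres. The work done by the copies adds up, whereas their fibre stresses cancel as in a random walk.

**Lemma 4.3.** *Let $t\neq0$ be a rational vector with $t_3=0$, let $Q\geq1$ be an integer, and let $G\subset Y_k$ be $t$-invariant with $|G|\ge1/Q$. Consider a configuration on $Y_k$ with $\sigma_g=\tau_g+w_g\,t\otimes t$. Assume that $E_it\cdot t=0$ on $G$, and that $w_g$ has zero mean, vanishes outside $G$ and satisfies $|w_g|\le Q$.*

*Then there exist $k'$, a positive linear operator $T:L^\infty(Y_k)\to L^\infty(Y_{k'})$ which preserves means and has norm at most $(4Q)^{Q^2}$, and a configuration*
$$E_i',\qquad TS_i,\qquad T\tau_g+w_g'\,t\otimes t$$
*on $Y_{k'}$, such that*
$$\|E'\|_{L^\infty}\le2\|E\|_{L^\infty},\qquad\|w_g'\|_{L^1}\le1,\qquad|w_g'|\le Q(4Q)^{Q^2}.$$
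*If all the entries $(E_i)_{11}$ vanish, so do all the $(E'_i)_{11}$.*

Here $T$ acts entrywise on matrices. Being positive and mean preserving, it does not increase $L^1$ norms.

*Proof. Step 1: cancelling the strain on part of $G$.* Choose a nonzero $\nu\in\mathbb Z^2\times\{0\}$ orthogonal to $t$. Write $E_i=E_i^\parallel+E_i^\perp$, where $E_i^\parallel$ retains the upper left $2\times2$ block. Then $E_i^\perp$ is of the form $a\odot\mathbf e_3$. On $G$, since $E_it\cdot t=0$, the part $E_i^\parallel$ is of the form $a\odot\nu$.

Append a finer variable $z\in\mathbb T^3$, and consider the independent signs $b_1=\operatorname{sgn}\sin2\pi z_3$ and $b_2=\operatorname{sgn}\sin2\pi\nu\cdot z$. Set
$$\tilde E_i=(1-\mathbf 1_Gb_1)E_i^\perp+(1-\mathbf 1_Gb_2)E_i^\parallel.$$
These fields are compatible by (R1). They satisfy $|\tilde E|\le2|E|$ and $\int S_i:\tilde E_j=\delta_{ij}$. Define also
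$$\omega=(1+b_1)(1+b_2),\qquad\mu=\frac{\mathbf 1_G\,\omega}{|G|},\qquad h=\mathbf 1_{\{\mu>0\}}.$$
The functions $\omega$ and $\mu$ are $t$-invariant with mean one. Moreover $0\le\mu\le4Q$ and $h\tilde E_i=0$.

*Step 2: iteration.* Let $m=Q^2$ and $Y_{k'}=(Y_{k+1})^m$. A superscript $(j)$ means evaluation on the $j$-th factor. Put $\mu_{<j}=\mu^{(1)}\cdots\mu^{(j-1)}$, define $h_{<j}$ likewise, and set
$$TF=\frac1m\sum_{j=1}^m\mu_{<j}F^{(j)},\qquad E_i'=\sum_{l=1}^mh_{<l}\tilde E_i^{(l)}.$$
The operator $T$ has the stated properties. By (R1), it preserves self-equilibrated fields, and $E_i'$ is compatible. Since $h\tilde E=0$, at most one index $l$ contributes to $E'$ at each point. This gives the bound on $E'$. The assertion on the entries $(1,1)$ is clear.

Now expand $\int TS_i:E'_{i'}$ as a sum over $j$ and $l$. A term with $l<j$ vanishes because $\mu\tilde E_{i'}=0$. A term with $l>j$ vanishes on integrating over the $l$-th factor. Each term with $l=j$ equals $\delta_{ii'}/m$. Hence $\int TS_i:E'_{i'}=\delta_{ii'}$.

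*Step 3: cancellation.* Define
$$w_g'=\frac{|G|}m\,\mu_{<m+1}\sum_{j=1}^mw_g^{(j)}.$$
Since $|G|\mu w_g=\omega w_g$, we have
$$w_g'-Tw_g=\frac1m\sum_{j=1}^m\mu_{<j}\,w_g^{(j)}\Big(\omega^{(j)}\mu^{(j+1)}\cdots\mu^{(m)}-1\Big).$$
Each bracket is $t$-invariant, has zero mean, and depends only on variables finer than those of $\mu_{<j}w_g^{(j)}$. By (R1) and (R2), $(w_g'-Tw_g)\,t\otimes t$ is self-equilibrated. We have thus obtained a configuration.

Under the probability density $\mu_{<m+1}$, the functions $w_g^{(j)}$ are independent, centred and bounded by $Q$. Therefore $\|w_g'\|_{L^1}\le Q/\sqrt m=1$. The pointwise bound follows from $\mu\le4Q$. $\square$

### 4.5. Loads on the hold-all domain

**Theorem 4.4.** *Let $d\ge3$ and $n\ge2$. There exists an injective linear map $B:\mathbb R^n\to C_c^\infty(D)^d$, independent of $\theta$ and $\varepsilon$, with the following properties.*

1. *Every measurable $\Omega\subset D$ satisfies*
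$$\sup_{|\xi|\le1}\mathcal C(\Omega,B\xi)\ \ge\ \frac1n\sum_i\mathcal C(\Omega,B\delta_i)\ \ge\ \frac{c\,n}{|\Omega|+\varepsilon}.$$
2. *If $1/\theta\ge\exp\exp\exp(Cn\log n)$, then $\mathcal C_*(B\xi)\le C|\xi|^2/\theta$ for all $\xi\in\mathbb R^n$.*

*Proof. Step 1.* Apply Lemma 4.3 to the configuration of Lemma 4.2, with $\tau_g=P_g+\tilde w_g\,\mathbf e_1\otimes\mathbf e_1$. The new stresses are
$$(TP_g+w_g'\,t\otimes t)+(T\tilde w_g)\,\mathbf e_1\otimes\mathbf e_1.$$
The first bracket is bounded by $C$ in $L^1$, the second has zero mean, and both are bounded pointwise by $Q_1=3Q(4Q)^{Q^2}$. The $(1,1)$ entries of the strains still vanish.

We may therefore apply Lemma 4.3 again, with the direction $\mathbf e_1$, the whole space as $G$, and $Q_1$ in place of $Q$. We obtain a configuration on some $Y_k$ with
$$|E|\le C,\qquad\|\sigma_g\|_{L^1}\le C,\qquad|\sigma_g|\le Q_2:=3Q_1(4Q_1)^{Q_1^2}\le\exp\exp\exp(Cn\log n). \tag{4.3}$$
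Convolve all the fields with a Fejér kernel of high order. They become trigonometric polynomials. The bounds (4.3) and the first two conditions of (4.1) are preserved, and the matrix $(\int S_i:E_j)$ is as close to the identity as we wish.

*Step 2.* For a field $F$ on $Y_k$, put $F^N(x)=F(Nx,N^2x,\dots,N^kx)$. If $d>3$, we use only the first three coordinates of $x$ and complete vectors and matrices by zeros. A frequency $\kappa\neq0$ becomes $\kappa_N=\sum N^j\kappa_j$, and
$$|\kappa_N|\to\infty,\qquad\kappa_N/|\kappa_N|\to\kappa^*/|\kappa^*|\qquad(N\to\infty).$$
In particular $F^N\overset*\rightharpoonup\int F$ for every continuous $F$. Fix $\zeta\in C_c^\infty(D)$ with $0\le\zeta\le1$ and $\int\zeta^2\ge1/2$, and define
$$B\xi=-\sum_i\xi_i\operatorname{div}(\zeta S_i^N).$$

Write $\hat E_i(\kappa)=a_{i,\kappa}\odot\kappa^*/|\kappa^*|$ and set
$$u_i=\zeta\operatorname{Re}\sum_{\kappa\ne0}\frac{a_{i,\kappa}}{2\pi\mathrm i|\kappa_N|}e^{2\pi\mathrm i\kappa_N\cdot x}.$$
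Then $e(u_i)-\zeta E_i^N\to0$ uniformly, so $\langle B\delta_i,u_j\rangle\to\int\zeta^2\int S_i:E_j$.

Next, let $\tau$ be a self-equilibrated trigonometric polynomial. Then $\hat\tau(\kappa)\kappa_N=o(|\kappa_N|)$. Moreover, for fixed $\varphi\in C_c^\infty(D)^d$, the norm of $\varphi\,e^{2\pi\mathrm i\kappa_N\cdot x}$ in $\mathcal V'$ is $O(1/|\kappa_N|)$. Hence $\operatorname{div}(\zeta\tau^N)\to0$ in $\mathcal V'$.

We can thus fix $N$ so large that $B$ is injective and
$$|e(\mathbf u)|\le C,\qquad\sum_i\langle B\delta_i,u_i\rangle\ge\frac n4, \tag{4.4}$$
$$\|Bg+\operatorname{div}(\zeta\sigma_g^N)\|_{\mathcal V'}\le1,\qquad\int_D|\sigma_g^N|\le C_0\qquad\forall g\in\mathcal G, \tag{4.5}$$
where $C_0\ge1$ does not depend on $n$.

*Step 3.* By (4.4) and the Cauchy–Schwarz inequality,
$$\frac{n^2}{16}\le C\sum_i\mathcal C(\Omega,B\delta_i)\int_Da_\Omega|e(\mathbf u)|^2\le C(|\Omega|+\varepsilon)\sum_i\mathcal C(\Omega,B\delta_i).$$
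This is the first assertion.

If $\theta Q_2\le1$, the density $\rho_g=\frac\theta2(1+|\sigma_g^N|/C_0)$ belongs to $\mathcal R$. By (4.5), $Bg$ is equilibrated by $\zeta\sigma_g^N$ plus a field of $L^2$ norm at most one. It follows that $q(\rho_g,Bg)\le C/\theta$. By convexity, $q_*(B\xi)\le C/\theta$ on the convex hull of $\mathcal G$, which contains the unit ball. Lemma 2.1 gives the second assertion. $\square$

Take $\bar f=0$ and $\theta$ as in Theorem 4.4. Then the gaps estimated in Theorems 3.3 and 3.5 are both at least $cn$. Every shape of volume at most $2\theta$ also satisfies $r(\Omega)\le Cr_*/\sqrt n$. Hence the dependence on $n$ in Theorems 3.5 and 3.6 is optimal for $d\geq3$. Choosing $n$ as large as $\theta$ permits, we arrive at the following.

**Corollary 4.5.** *Let $d\ge3$, let $\theta$ be small enough and $0<\varepsilon\le\theta$. Then*
$$c\,\frac{\log\log\log(1/\theta)}{\log\log\log\log(1/\theta)}\ \le\ \sup_{\bar f,\,\mathcal H,\,B,\,r}\ \frac{\inf_{\mathscr E_\theta}J_{WC}}{J_*}\ \le\ C\log\log(1/\theta).$$

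**Remark 4.6.** The ellipsoid cannot be replaced by an arbitrary symmetric convex set, in any dimension $d\ge2$. Take $n\le1/\theta$ disjoint balls of volume $c/n$ in $D$, and rescaled copies $\zeta_i$ of a bump $0\le\zeta\le1$, supported in the concentric balls of half radius. Put $f_i=-\operatorname{div}(n\zeta_i\,\mathbf e_1\otimes\mathbf e_1)$. Choose $u_i$ supported in the $i$-th ball, with $|e(u_i)|\le C$ and $e(u_i)_{11}=1$ on the support of $\zeta_i$. The argument of Step 3 shows that the gap over the convex hull of the $\pm f_i$ is at least $cn$. It can thus be of order $1/\theta$.

## Appendix A. Displacements with bounded strain

### A.1. Proof of Lemma 3.1

The construction is the Whitney truncation with rigid motions, see [1] for full gradients and [9] for symmetric ones. We include it because of the boundary condition and the uniformity in $k$.

*Step 1: a local Korn inequality.* There is $C_1\geq1$ with the following property. For every $u\in\mathcal V$ and every ball $U$ of radius $s$ meeting $D$, some infinitesimal rigid motion $R$ satisfies
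$$\int_{U\cap D}|u-R|^2\le Cs^2\int_{C_1U\cap D}|e(u)|^2. \tag{A.1}$$
One can take $R=0$ if $U$ meets $\Gamma_D$ or if $s\ge s_0$, where $s_0>0$ is a small constant.

For $s\ge s_0$, this is Korn's inequality in $D$, provided that $C_1$ is large. For $s<s_0$, we use the Korn and Poincaré inequalities in $U$ if $U\subset D$. Otherwise we use them in a Lipschitz subgraph $W$ with $3U\cap D\subset W\subset C_1U\cap D$, which is star-shaped with respect to a ball of radius $cs$. The constants are uniform for such domains [18].

Suppose that $U$ meets $\Gamma_D$. The trace inequality applied to $u-R$ gives
$$\int_{\Gamma_D\cap3U}|R|^2\le Cs\int_W|e(u)|^2.$$
The nonzero singular values of a skew-symmetric matrix come in pairs. Hence, for small $\delta$ and $R\ne0$, the part of $3U$ where $|R|\le\delta\sup_{3U}|R|$ lies within distance $C\delta s$ of an affine subspace of codimension two. It meets $\partial D$ in a set of surface measure at most $C\delta s^{d-1}$. Fixing $\delta$ small and using (1.1), we get $\sup_{3U}|R|^2\le Cs^{2-d}\int_W|e(u)|^2$. So $R$ can be dropped from (A.1).

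Summing over the components, (A.1) holds in $\mathcal V^k$ with the same constant.

*Step 2: the truncation.* Set $g=|e(\mathbf u)|^2\mathbf 1_{\{|e(\mathbf u)|>\lambda\}}$ and $O=\{Mg>\lambda^2\}$. This is a bounded open subset of $\mathbb R^d$, and $|e(\mathbf u)|\le\lambda$ almost everywhere outside it. Take a Whitney covering of $O$ by balls $U_j$ of radii $s_j$, with a subordinate partition of unity satisfying $|\nabla\varphi_j|\le C/s_j$. We keep only the balls meeting $D$.

Let $\mathbf R_j$ be given by (A.1) for $2U_j$, with the choice $0$ in the cases listed there. A fixed dilate of $U_j$ meets the complement of $O$, so
$$\int_{2U_j\cap D}\big(s_j^{-2}|\mathbf u-\mathbf R_j|^2+|e(\mathbf u)|^2\big)\le C\lambda^2s_j^d. \tag{A.2}$$
By bounded overlap, the series $\mathbf w=\sum\varphi_j(\mathbf u-\mathbf R_j)$ converges in $\mathcal V^k$, and $e(\mathbf w)=0$ almost everywhere outside $O$. Let $\mathbf v=\mathbf u-\mathbf w$. On $U_i\cap D$,
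$$e(\mathbf v)=\sum_j\nabla\varphi_j\odot(\mathbf R_j-\mathbf R_i).$$
If $U_i\cap U_j\cap D\neq\emptyset$, the two radii are comparable. Either both motions are zero, or $2U_i\cap2U_j\cap D$ contains a ball of radius $cs_i$. As the motions are affine, (A.2) gives $|\mathbf R_j-\mathbf R_i|\le C\lambda s_i$ on $U_i$. Thus $|e(\mathbf v)|\le C\lambda$.

*Step 3: the weighted estimate.* The Fefferman–Stein inequality [14] states that
$$\int_{\{Mg>s\}}\rho\le\frac Cs\int g\,M\rho$$
for all nonnegative $g,\rho$ and all $s>0$. Since $|e(\mathbf w)|^2\le C(g+\lambda^2\mathbf 1_O)$ and $\rho\le M\rho$ almost everywhere, the lemma follows. $\square$

### A.2. Proof of Lemma 3.4

By Korn's inequality in $L^4$ and Morrey's embedding, every $u\in\mathcal X$ is continuous on $\overline D$, with $\|u\|_{L^\infty}\le C\|e(u)\|_{L^\infty}$. The class of bounded fields with bounded strain is stable under multiplication by smooth cut-offs. It is also stable under the pull-back $u\mapsto(\nabla\Psi)^T(u\circ\Psi)$ by a $C^2$ diffeomorphism $\Psi$. Using finitely many boundary charts that avoid $\Gamma_D$ and a partition of unity near $\Gamma_N$, we reduce to fields supported in a fixed compact subset of the half-plane $\{x_2\ge0\}$.

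Such a field satisfies
$$|(u(x)-u(y))\cdot(x-y)|\le\|e(u)\|_{L^\infty}|x-y|^2.$$
Let $(h_1,h_2)$ be its trace. The inequality shows that $h_1$ is Lipschitz. Applying it to the three segments joining $(x,s)$ to $(x-s,0)$, $(x,0)$ and $(x+s,0)$, we get
$$|h_2(x+s)+h_2(x-s)-2h_2(x)|\le Cs\|e(u)\|_{L^\infty}.$$
So $h_2$ belongs to the Zygmund space of bounded functions with second differences $O(s)$. This space is isomorphic to $\ell^\infty$ through wavelet coefficients [19, Chapter 6]. We define $T_1u=(h_1',h_2)\in L^\infty(\mathbb R)\oplus\ell^\infty$.

Conversely, given such a pair, recover $h_1$ by integrating from a fixed point to the left of the compact set. Let $\phi\in C_c^\infty(\mathbb R)$ be even with integral one, and $\phi_s=s^{-1}\phi(\cdot/s)$. Set
$$v_2(x)=(\phi_{x_2}*h_2)(x_1),\qquad v_1(x)=h_1(x_1)-x_2\,\partial_1v_2(x).$$
This field is locally bounded, has trace $(h_1,h_2)$, and satisfies
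$$e(v)_{11}=h_1'-x_2\partial_1^2v_2,\qquad2e(v)_{12}=-x_2\partial_1\partial_2v_2,\qquad e(v)_{22}=\partial_2v_2.$$
Apart from $h_1'$, each term is of the form $x_2^{-1}\psi_{x_2}*h_2$, with $\psi\in C_c^\infty(\mathbb R)$ orthogonal to the affine functions. It is bounded, because a Zygmund function is within $Cs$ of an affine function on each interval of length $s$, see e.g. [20].

We multiply $v$ by a cut-off equal to one on the compact set and transport it back to $D$. The result belongs to $\mathcal X$ by Korn's inequality. Summing over the charts defines $T_2$. $\square$
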